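# Optimal Trace Bounds for the Expected Logarithm of a Central Quadratic Form

Claude

*Autonomous unpublished manuscript*

**Abstract:** Habib Zadeh and Hosseini bounded the expected logarithm of a central Gaussian quadratic form in terms of the dimension $d$ and the traces of the first two powers of its matrix. We study the best bounds that can be obtained from $d$ and the traces of the first $m$ powers of a nonzero positive semidefinite matrix. We prove that the worst-case gap between these bounds is $(\frac32+o(1))\sqrt{\pi/m}\,4^{-m}$ as $m\to\infty$, uniformly over $d\ge m+1$ and with no restriction on the condition number. For $d=m+1$ we find the worst-case gap exactly, and for $m=2$ we give the extremal weights explicitly. We apply the result to the Kullback–Leibler (KL) divergence of angular central Gaussian and elliptical gamma distributions.

**Keywords:** expected logarithm; central quadratic form; trace bounds; minimax error; Chebyshev polynomials; Kullback–Leibler divergence

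## 1. Introduction

A central quadratic form (CQF) is a weighted sum $U$ of independent chi-square variables with one degree of freedom. Its expected logarithm enters the KL-divergence of angular central Gaussian (ACG) and zero-mean elliptical gamma (ZEG) distributions [1]. There the weights are the eigenvalues of a $d\times d$ matrix $\mathbf\Sigma$, and it is natural to ask how much can be said from the traces $p_k=\operatorname{tr}(\mathbf\Sigma^k)$ alone.

Habib Zadeh and Hosseini [1, Theorem 2] proved that two classical gamma approximations [2,3] lie on opposite sides of the true value. For positive definite $\mathbf\Sigma$,

$$
\Psi\Big(\frac{p_1^2}{2p_2}\Big)+\log\frac{2p_2}{p_1}\;\le\;\mathbb E[\log U]\;\le\;\Psi\Big(\frac d2\Big)+\log\frac{2p_1}{d},\tag{1}
$$

where $\Psi$ is the digamma function. The two sides can differ by nearly $1.27$. Their series method reaches any accuracy, but its error bound deteriorates as the condition number grows.

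In this paper, we replace (1) by the optimal bounds based on $p_1,\dots,p_m$ and determine their worst-case gap, including the leading constant. Asymptotically, each further trace divides this gap by four, however large the dimension or the condition number may be.

Several earlier works are close to this question. Schur-convexity results for gamma sums [4] cover the case of one prescribed trace. Sao [5] derives trace bounds for the log-determinant and shows that finitely many traces cannot estimate that quantity uniformly. Clark [6] matches cumulants by Gaussian quadrature and proves convergence rates for the exit times of Bessel processes. For sums of Bernoulli variables, matching $m$ power sums gives exponentially small total variation distance [7]. The pair of Chebyshev spectra that we use for the lower bound appears in that setting in [8], and in the approximation of the largest root of a polynomial in [9].

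The description of extremal weights by sign changes belongs to the classical theory of power sums [10,11]. We also use the exponential representation from the Markov moment problem [12], and a test density of a kind that is standard in weighted potential theory [13]. The new part of the paper is the matching upper bound. We know of no earlier determination of the optimal rate for the expected logarithm.

### 1.1. Contributions

- We prove that the worst-case gap of the optimal $m$-trace bounds is asymptotic to $\frac32\sqrt{\pi/m}\,4^{-m}$, uniformly over $d\ge m+1$.
- We compute this gap exactly for every $m$ when $d=m+1$.
- We give the optimal form of (1) for two traces.
- We deduce that the determinant and about $\log_4(d/\varepsilon)$ traces determine the KL-divergence of two ACG distributions to within $\varepsilon$.

### 1.2. Outline

Section 2 states the main theorem and derives it from a sequence of lemmas. Section 3 treats the KL-divergences, Section 4 compares the new bounds with (1), and Section 5 concludes. Three longer proofs are placed in the appendices.

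## 2. Bounding the Expected Logarithm of a Central Quadratic Form

Let $N_1,\dots,N_d$ be independent standard normal variables. For a nonzero vector $\lambda\in[0,\infty)^d$, put

$$
\mathcal L(\lambda)=\mathbb E\Big[\log\sum_{i=1}^d\lambda_iN_i^2\Big],\qquad p_k(\lambda)=\sum_{i=1}^d\lambda_i^k .
$$

The function $\mathcal L$ is continuous, by dominated convergence. Throughout, $m\ge1$ and $n=m+1$. The set

$$
V_m(\lambda)=\{\mu\in[0,\infty)^d:\ p_k(\mu)=p_k(\lambda)\text{ for }1\le k\le m\}
$$

is compact. Hence the best bounds that depend only on $d,p_1,\dots,p_m$ are

$$
L_m^-(\lambda):=\min_{V_m(\lambda)}\mathcal L\;\le\;\mathcal L(\lambda)\;\le\;\max_{V_m(\lambda)}\mathcal L=:L_m^+(\lambda).\tag{2}
$$

Since (1) extends by continuity to zero weights, the interval (2) lies inside the interval (1) for every $m\ge2$. Define the worst-case gap

$$
W_{m,d}=\sup_\lambda\big(L_m^+(\lambda)-L_m^-(\lambda)\big).
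$$

The smallest worst-case error of any estimate of $\mathcal L$ from these data is $W_{m,d}/2$, attained by the midpoint of (2). Restricting to strictly positive weights does not change $W_{m,d}$, because adding the same small constant to all entries of two vectors preserves the equality of their first $m$ power sums.

**Theorem 1.** *If $d\le m$, then $W_{m,d}=0$. If $d=m+1$, then $W_{m,d}$ equals*

$$
\Delta_m=2\int_0^1\frac{t^m(1-t)^m(2-t)}{1-(1-t)^{2m+2}}\,dt .
$$

*Moreover, there is a sequence $\varepsilon_m\to0$ such that, for all $m\ge1$ and all $d\ge m+1$,*

$$
3B(m+1,m+1)\le\Delta_m\le W_{m,d}\le(3+\varepsilon_m)B(m+1,m+1),\tag{3}
$$

*where $B$ is the beta function. In particular, uniformly over $d\ge m+1$,*

$$
W_{m,d}=\Big(\frac32+o(1)\Big)\sqrt{\frac\pi m}\;4^{-m}\qquad(m\to\infty).
$$

We work with the functions

$$
D_\lambda(s)=\prod_i(1+s\lambda_i),\qquad f_\lambda=D_\lambda^{-1/2}.
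$$

The integral formula of [1, Equation (13)], which is a form of Frullani's identity, gives

$$
\mathcal L(\lambda)-\mathcal L(\mu)=\int_0^\infty\big(f_\mu(s)-f_\lambda(s)\big)\frac{ds}s.\tag{4}
$$

In particular, this difference is unchanged when $\lambda$ and $\mu$ are rescaled by the same factor.

For a bounded, compactly supported real function $g$ on $(0,\infty)$, write

$$
\Lambda_g(s)=\int_0^\infty\frac{s\,g(x)}{1+sx}\,dx .
$$

The counting function $\nu_\lambda(x)=\#\{i:\lambda_i>x\}$, $x>0$, satisfies $\Lambda_{\nu_\lambda}=\log D_\lambda$ and $\int x^{k-1}\nu_\lambda\,dx=p_k(\lambda)/k$. Thus, if $\mu\in V_m(\lambda)$, the integer-valued step function

$$
\xi=\nu_\lambda-\nu_\mu
$$

is orthogonal to all polynomials of degree less than $m$. Unless it vanishes identically, it therefore changes sign at least $m$ times.

### 2.1. Extremal Weights

**Lemma 1.** *Let $\lambda$ maximize and $\mu$ minimize $\mathcal L$ on one of the sets $V_m$. Each of them has at most $m$ distinct positive entries. If $\mathcal L(\lambda)>\mathcal L(\mu)$, then $\xi$ changes sign exactly $m$ times.*

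The proof is given in Appendix A. For two traces, the extremal vectors are the ones familiar from the study of power sums [10].

**Proposition 1.** *Suppose that the entries of $\lambda$ are not all equal. Put $k=\lfloor p_1^2/p_2\rfloor$ and*

$$
b=\frac1d\Big(p_1-\sqrt{\frac{dp_2-p_1^2}{d-1}}\Big),\qquad a=p_1-(d-1)b,
$$

$$
b'=\frac{p_1-\sqrt{k\big((k+1)p_2-p_1^2\big)}}{k+1},\qquad a'=\frac{p_1-b'}k .
$$

*Then $L_2^+(\lambda)=\mathcal L(a,b,\dots,b)$ and $L_2^-(\lambda)=\mathcal L(a',\dots,a',b',0,\dots,0)$, with $a'$ repeated $k$ times.*

**Proof.** Call these vectors $\lambda^+$ and $\lambda^-$. Direct calculation shows that both lie in $V_2(\lambda)$, with $a\ge b\ge0$ and $a'\ge b'\ge0$. Let $\mu\in V_2(\lambda)$.

The function $\nu_{\lambda^+}$ takes the successive values $d,1,0$, and $\nu_\mu$ is nonincreasing and integer-valued. So the sign pattern of $\nu_{\lambda^+}-\nu_\mu$ is a subsequence of $(+,-,+)$. Similarly, $\nu_{\lambda^-}$ takes the values $k+1,k,0$, so the pattern of $\nu_{\lambda^-}-\nu_\mu$ is a subsequence of $(-,+,-)$.

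A nonzero difference $\xi$ must have the full pattern. Let its sign changes be at $y_1,y_2$. Subtracting from $s/(1+sx)$ its linear interpolant at these points gives

$$
\Lambda_\xi(s)=\int\frac{s^3(x-y_1)(x-y_2)\,\xi(x)}{(1+sx)(1+sy_1)(1+sy_2)}\,dx .
$$

Hence $D_{\lambda^-}\le D_\mu\le D_{\lambda^+}$, and (4) finishes the proof. □

### 2.2. An Integral Identity

We write $\mathcal Cg(z)=\int g(y)(z-y)^{-1}dy$ for the Cauchy transform. At real arguments we take boundary values from the upper half-plane, so that $\operatorname{Im}\mathcal Cg=-\pi g$ almost everywhere. The letter $C$ denotes absolute constants unless stated otherwise. We use three classical facts; see [14, Chapter III] for the first two and [12] for the third.

**(F1)** For $1<p<\infty$, the map $\mathcal C$ is bounded from $L^p(\mathbb R)$ to the Hardy space $H^p$ of the upper half-plane. For real $g\in L^p$ and $h\in L^{p/(p-1)}$, we have $\int h\operatorname{Re}\mathcal Cg=-\int g\operatorname{Re}\mathcal Ch$.

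**(F2)** For $y>0$, we have $|\{x:|\mathcal Cg(x)|>y\}|\le C\|g\|_1/y$.

**(F3)** If $\sigma\ge0$ is bounded, is supported in $[0,b]$, and has integral $\delta>0$, then $\mathcal C\sigma(z)=\delta z^{-1}\exp(\mathcal C\theta(z))$. Here $\theta=-\pi^{-1}\arg\mathcal C\sigma\in[0,1]$ on $(0,b)$, and $\theta=0$ elsewhere.

To each $s>0$ we attach the parameters

$$
r=\sqrt{1+s},\qquad t=\frac2{1+r},\qquad\rho=1-\frac1r .
$$

Then $0<\rho\le\min(s,1)$, and

$$
\frac s4=\frac{1-t}{t^2},\qquad\frac{ds}s=-\frac{2-t}{t(1-t)}\,dt.\tag{5}
$$

Define also

$$
\tau_s(x)=\frac{r+1}\pi\,\frac{\sqrt{1/x-1}}{1+sx}\quad(0<x<1),\qquad
R_g(s)=\frac sr\int_1^\infty\frac{\sqrt{1-1/y}}{1+sy}\,g(y)\,dy .
$$

Note that $\|\tau_s\|_{3/2}\le Cr$, and that $0\le R_g\le\Lambda_g$ when $g\ge0$.

**Lemma 2.** *The function $\tau_s$ is a probability density. For every bounded, compactly supported real $g$ on $(0,\infty)$,*

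$$
\Lambda_g(s)=R_g(s)-\rho\int_0^1\tau_s\operatorname{Re}\mathcal Cg\,dx.\tag{6}
$$

*Furthermore,*

$$
\rho\int_0^1\tau_s(x)\log(4x)\,dx=2\log t.\tag{7}
$$

**Proof.** Consider

$$
G(z)=(r+1)\frac{r-\sqrt{1-1/z}}{1+sz}.
$$

Its singularity at $-1/s$ is removable, so $G$ is holomorphic off $[0,1]$. It is $O(|z|^{-1/2})$ at zero, behaves like $1/z$ at infinity, and has imaginary part $-\pi\tau_s$ on the upper side of $(0,1)$. Cauchy's formula gives $G=\mathcal C\tau_s$ and $\int\tau_s=1$. For $y>0$,

$$
\rho\operatorname{Re}G(y)=\frac s{1+sy}-\frac sr\,\frac{\sqrt{1-1/y}}{1+sy}\,\mathbf 1_{\{y>1\}},
$$

so (6) follows from (F1).

Now take $g(y)=\omega((y,\infty))$, where $\omega$ is the arcsine law on $(0,1)$. The standard formulas

$$
\int\log|x-y|\,d\omega(y)=-\log4\quad(0<x<1),\qquad\int\log(1+sy)\,d\omega(y)=-2\log t
$$

give $\operatorname{Re}\mathcal Cg(x)=\log(4x)$ on $(0,1)$ and $\Lambda_g(s)=-2\log t$. Since $R_g=0$, (6) becomes (7). □

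### 2.3. Dimension $m+1$

**Lemma 3.** $W_{m,m+1}=\Delta_m$.

**Proof.** Take two vectors of length $n$ that have the same first $m$ power sums and are not permutations of each other. By Newton's identities, the monic polynomials with these roots differ by a nonzero constant. After rescaling, we may write them as $P\pm c$ with $c=2\cdot4^{-n}$.

For $|y|<c$, the polynomial $P+y$ has $n$ positive roots. Indeed, at $0$ and at the successive zeros of $P'$, both $P+c$ and $P-c$ follow the same weakly alternating sign pattern, and $P+y$ follows it strictly. Let $\nu_y$ and $D_y$ correspond to these roots. Since $\operatorname{Re}\mathcal C\nu_y=n\log x-\log|P+y|$, (6) gives

$$
\log D_y(s)\ge\rho\int_0^1\tau_s(x)\big(\log|P(x)+y|-n\log x\big)\,dx .
$$

Average this over $y=c\cos\phi$, with $\phi$ uniform on $(0,\pi)$. The average of $\log|P(x)+y|$ is at least $\log(c/2)=-n\log4$. Since $D_y(s)$ is affine in $y$, the average of the left side is $2\log S$, where $S=(\sqrt{D_\lambda}+\sqrt{D_\mu})/2$. By (7), we obtain $S\ge t^{-n}$.

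Put $h=|\sqrt{D_\lambda}-\sqrt{D_\mu}|/2$. Then $4Sh=|D_\lambda-D_\mu|=4(s/4)^n$, so $h\le(1-t)^nt^{-n}$ by (5). Therefore

$$
|f_\lambda-f_\mu|=\frac{2h}{S^2-h^2}\le\frac{2t^n(1-t)^n}{1-(1-t)^{2n}}.\tag{8}
$$

Integrating with (4) and (5) yields $W_{m,m+1}\le\Delta_m$.

For equality, take the zeros of $T_n(2x-1)\pm1$, where $T_n$ is the Chebyshev polynomial:

$$
\cos^2\frac{(2k-1)\pi}{2n}\qquad\text{and}\qquad\cos^2\frac{k\pi}n,\qquad k=1,\dots,n.
$$

These two vectors have the same first $m$ power sums. Since $1+2/s=\frac12\big((1-t)+(1-t)^{-1}\big)$, their functions $D$ are $t^{-2n}\big(1\pm(1-t)^n\big)^2$, in one order or the other. Thus (8) is an equality for every $s$, and $f_\lambda-f_\mu$ has constant sign. □

### 2.4. Arbitrary Dimension

In higher dimension the two extremal vectors can have many additional entries, and $|\xi|$ can be large. We show that any gain from these entries is offset by the decay that they cause in $f_\lambda$ and $f_\mu$.

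Suppose that $\mu\in V_m(\lambda)$ and that $\xi$ changes sign exactly $m$ times. Exchanging the vectors if necessary, assume that the rightmost nonzero value of $\xi$ is positive. The nonzero values of $\xi$ form $n$ runs of constant sign. Let $b_1>\dots>b_n$ be the right endpoints of these runs, and put $b_{n+1}=0$ and $I_j=[b_{j+1},b_j)$. Then $(-1)^{j-1}\xi\ge0$ on $I_j$, with strict inequality just to the left of $b_j$.

With $Q(x)=\prod_{j=2}^n(x-b_j)$, we have $Q\xi\ge0$ and $\int Q\xi=\int x^m\xi>0$. We may therefore rescale so that

$$
\int Q\xi\,dx=4^{1-n}.\tag{9}
$$

We call such a pair $(\lambda,\mu)$ *normalized*, and define

$$
J(x)=\#\{j:b_j>x\},\qquad X=\max(\nu_\lambda,\nu_\mu)-J,\qquad E=\{\xi\ne0\},\qquad F=\mathcal C\xi .
$$

The function $X$ counts the additional entries. Let $\theta$ be the function given by (F3) for $\sigma=Q\xi$ and $b=b_1$. Set $K=J-1+\theta$ on $(0,b_1)$ and $K=0$ elsewhere, so that $0\le K\le J$. Finally, put

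$$
\kappa=\Lambda_X(1),\qquad A(s)=\int_0^1\tau_s\log|F/4|\,dx .
$$

**Lemma 4.** *A normalized pair has the following properties.*

*(a) The function $X$ is nonnegative and nonincreasing. Also, $\min(\nu_\lambda,\nu_\mu)\ge J-\mathbf 1_E$ and $|\xi|\le X+\mathbf 1_E$.*

*(b) For $\eta>0$, at most $X(\eta)$ of the sets $I_j\cap[\eta,\infty)$ contain a point where $|\xi|\ge2$.*

*(c) $|E|\le6$, and hence $\Lambda_{\mathbf 1_E}(s)\le\log(1+6s)$.*

*(d) For every $s>0$,*

$$
|\Lambda_\xi(s)|=4(s/4)^ne^{-\Lambda_K(s)},\qquad\Lambda_K(s)=-2n\log t+R_K(s)-\rho A(s).\tag{10}
$$

*In particular, $|\Lambda_\xi(s)|\le4(1-t)^ne^{\rho A(s)}$.*

**Proof.** Let $j$ be odd; the even case is symmetric. We have $\xi(b_j)\le0$ and $\xi(b_j-)\ge1$. Hence $\max(\nu_\lambda,\nu_\mu)$ increases by at least one as $x$ crosses $b_j$ from right to left, while $J$ increases by exactly one. This shows that $X$ is nonincreasing and nonnegative. On $I_j$,

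$$
\min(\nu_\lambda,\nu_\mu)=\nu_\mu\ge\nu_\mu(b_j)=j-1+X(b_j),
$$

and so $|\xi|\le1+X-X(b_j)$ there. Off $E$ the two counting functions are equal, and (a) follows. If $|\xi(x)|\ge2$ at some $x\in I_j$, then $X$ drops by at least one on $(x,b_j]$. This gives (b).

For any real $b$, the mean of $\log|x-b|$ over $E$ is at least $\log(|E|/2e)$, the value for an interval centered at $b$. By (9) and Jensen's inequality,

$$
1\ge\int_E|Q|\ge|E|\,(|E|/2e)^m.
$$

Thus $|E|\le2e<6$, which is (c).

The quotient $(Q(z)-Q(x))/(z-x)$ is a polynomial in $x$ of degree less than $m$, so $QF=\mathcal C(Q\xi)$. Using (F3), (9) and $\mathcal C\mathbf 1_{(0,b)}(z)=-\log(1-b/z)$, we find

$$
F(z)=4(4z)^{-n}\exp(\mathcal CK(z)).
$$

Evaluating at $z=-1/s$ gives the first formula in (10). On $(0,1)$ we obtain $\operatorname{Re}\mathcal CK=\log|F/4|+n\log(4x)$, and Lemma 2 gives the second formula. The last assertion follows from (5) and $R_K\ge0$. □

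The next lemma gives the correct order for every $s$. It also shows that a pair can be nearly extremal only if $\kappa$ and $b_1$ are bounded.

**Lemma 5.** *For every normalized pair and every $s>0$,*

$$
|f_\lambda(s)-f_\mu(s)|\le Cr^7\,t^n(1-t)^n\exp\Big(-\frac{\min(s,1)}8\,\kappa-\frac12R_J(s)\Big).\tag{11}
$$

The proof is given in Appendix B. Under these bounds on $\kappa$ and $b_1$, a compactness argument identifies the constant.

**Lemma 6.** *For every $\varepsilon>0$ there is an $m_0$ such that every normalized pair with $m\ge m_0$, in any dimension, satisfies*

$$
|f_\lambda(s)-f_\mu(s)|\le(2+\varepsilon)\,t^n(1-t)^n\qquad(3\le s\le24).
$$

The proof is given in Appendix C.

**Proof of Theorem 1.** For $d\le m$, the power sums determine the weights up to order. Lemma 3 settles $d=m+1$. Appending zero weights shows that $W_{m,d}\ge\Delta_m$ for all $d\ge m+1$. Since

$$
\int_0^1t^m(1-t)^m(2-t)\,dt=\tfrac32B(n,n),\tag{12}
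$$

we also have $\Delta_m\ge3B(n,n)$.

The function $\Psi(x)-\log x$ is increasing and negative. Hence (1) places $\mathcal L-\log p_1$ between $\Psi(1/2)+\log2$ and $0$, and $W_{m,d}$ is bounded by an absolute constant. It remains to prove the upper bound in (3) for large $m$.

By Lemma 1, it suffices to bound $|\mathcal L(\lambda)-\mathcal L(\mu)|$ for normalized pairs. We change variables in (4) using (5). The range $3\le s\le24$ becomes $1/3\le t\le2/3$. By Lemma 6 and (12), its contribution is at most $(2+\varepsilon)\frac32B(n,n)$.

On the remaining range, $t(1-t)\le2/9$ and $r\le2/t$. By Lemma 5, its contribution is at most $C(2/9)^n$ for $n\ge8$. Stirling's formula gives $B(n,n)\sim2\sqrt{\pi/n}\,4^{-n}$, so this contribution is $o(B(n,n))$. None of these estimates depends on $d$. This proves (3) and the asymptotic formula. □

## 3. KL-Divergence of Two Generalized Elliptical Distributions

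Let $\mathbf\Sigma_1,\mathbf\Sigma_2$ be positive definite scatter matrices, and let $\lambda$ be the spectrum of $\mathbf\Sigma=\mathbf\Sigma_2^{-1/2}\mathbf\Sigma_1\mathbf\Sigma_2^{-1/2}$. By [1, Theorem 4], the KL-divergence from $\mathcal{ACG}(\mathbf\Sigma_1)$ to $\mathcal{ACG}(\mathbf\Sigma_2)$ is

$$
-\tfrac12\log|\mathbf\Sigma|+\tfrac d2\big(\mathcal L(\lambda)-\Psi(\tfrac d2)-\log2\big).
$$

By [1, Theorem 3], the divergence from $\mathcal{ZEG}(\mathbf\Sigma_1,a_p,b_p)$ to $\mathcal{ZEG}(\mathbf\Sigma_2,a_q,b_q)$ is $(d/2-a_q)\mathcal L(\lambda)$ plus an explicit function of $|\mathbf\Sigma|$, $\operatorname{tr}\mathbf\Sigma$, $d$ and the scalar parameters.

**Corollary 1.** *Given $d$, the scalar parameters, $|\mathbf\Sigma|$ and $p_1,\dots,p_m$, the ACG and ZEG divergences are determined to within*

$$
Cd\,\frac{4^{-m}}{\sqrt m}\qquad\text{and}\qquad C\Big|\frac d2-a_q\Big|\frac{4^{-m}}{\sqrt m},
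$$

*respectively. In the ACG case, if $d/\varepsilon\ge4$, accuracy $\varepsilon$ is reached once*

$$
m\ge\log_4(d/\varepsilon)-\tfrac12\log_4\log_4(d/\varepsilon)+C.
$$

**Proof.** Replace $\mathcal L(\lambda)$ by any point of the interval (2) and apply Theorem 1. □

The determinant carries additional information, so we do not claim that the corollary is optimal.

## 4. Comparison of the Bounds

The gap in (1) is largest in the limit where $\mathbf\Sigma$ has rank one. Its supremum is $\Psi(d/2)-\Psi(1/2)-\log d$, which tends to $1.270\ldots$ as $d\to\infty$.

For $d=3$, this supremum is $2-\log3\approx0.901$. The bounds of Proposition 1 use the same two traces. By Theorem 1, their gap in dimension three never exceeds

$$
\Delta_2=2\int_0^1\frac{u^2-u^3}{1+u^2+u^4}\,du=\frac{2\pi}{3\sqrt3}-\log3\approx0.111 .
$$

The leading term in (3) is $3B(3,3)=0.1$, which is already close to this exact value.

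## 5. Conclusions

We determined how accurately $m$ traces specify the expected logarithm of a CQF. The minimax error is asymptotic to $\frac34\sqrt{\pi/m}\,4^{-m}$, uniformly over all dimensions greater than $m$. Chebyshev weights are exactly the worst case in dimension $m+1$, and asymptotically the worst case in every larger dimension.

Two questions remain open. The proof gives no rate for $\varepsilon_m$. Also, although Lemma 1 reduces the bounds (2) to weight vectors with at most $m$ distinct positive entries, we have not analyzed the cost of finding these vectors for large $m$.

## Appendix A. Proof of Lemma 1

Select $n$ entries of a weight vector, and let $P$ be the monic polynomial with these roots. Suppose that $P-y$ also has only nonnegative roots, and replace the selected entries by them. By Newton's identities, $p_1,\dots,p_m$ do not change. The factor $(-s)^nP(-1/s)$ of $D(s)$ changes by $-y(-s)^n$. By (4), $\mathcal L$ therefore increases strictly for one sign of $y$ and decreases strictly for the other.

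If there are $n$ distinct positive entries, small $y$ of both signs are admissible. This proves the first assertion.

Now suppose that $\xi$ changes sign at least $m+1$ times. Choose $0<u_0<\dots<u_{m+1}$ at which its signs alternate. Sort $\lambda$ and $\mu$ in decreasing order, and put $i_k=\max(\nu_\lambda(u_k),\nu_\mu(u_k))$ and $x_k=\lambda_{i_k}$. There are two cases.

- If $\xi(u_k)<0$, then $x_k\le u_k<\mu_{i_k}$, and we call $x_k$ *rising*.
- If $\xi(u_k)>0$, then $\mu_{i_k}\le u_k<x_k$, and we call $x_k$ *falling*.

The indices $i_k$ are nonincreasing and consecutive ones differ, so they are all distinct. The $x_k$ are nondecreasing, and every falling entry is positive. A rising entry is strictly smaller than its successor, because $x_k\le u_k<u_{k+1}<x_{k+1}$.

Select either $x_0,\dots,x_m$ or $x_1,\dots,x_{m+1}$. Attach a short open interval to the right of each selected rising entry and to the left of each selected falling entry. These $n$ intervals can be taken disjoint, contained in $(0,\infty)$, and free of roots of $P$.

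Counting the roots to the right of each interval shows that $P$ has the same sign $\varsigma$ on all of them. Here $\varsigma=1$ if the last selected entry is rising, and $\varsigma=-1$ otherwise. For small $\epsilon>0$, the polynomial $P-\varsigma\epsilon$ has a root in each interval, so $y=\varsigma\epsilon$ is admissible.

The two selections give opposite values of $\varsigma$. One of them increases $\mathcal L(\lambda)$, contradicting maximality. Hence $\xi$ has at most $m$ sign changes, and we have already seen that it has at least $m$. □

## Appendix B. Proof of Lemma 5

Write $s_*=\min(s,1)$. We first bound $A$. By Lemma 4(a,c),

$$
\int\frac{|\xi(x)|}{1+x}\,dx\le\kappa+\log7.\tag{B1}
$$

Split $\xi$ at $x=2$. The part on $(0,2)$ has $L^1$ norm at most $C(1+\kappa)$. The Cauchy transform of the other part is bounded on $(0,1)$ by $C(1+\kappa)$. Thus (F2) gives $\int_0^1|F|^{3/4}\le C(1+\kappa)^{3/4}$.

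By Hölder's inequality, $\int\tau_s|F|^{1/4}\le Cr(1+\kappa)^{1/4}$. Jensen's inequality and $\rho\le s_*$ then yield

$$
\rho A(s)\le C+4\log r+s_*\log(1+\kappa).\tag{B2}
$$

Next we show that both vectors carry a fixed share of $\kappa$. Put $X_\lambda=(\nu_\lambda-J)_+$ and $X_\mu=(\nu_\mu-J)_+$. By Lemma 4(a),

$$
J+X_\lambda-\mathbf 1_E\le\nu_\lambda\le J+X_\lambda,\tag{B3}
$$

and likewise for $\mu$. Hence $|X_\lambda-X_\mu-\xi|\le\mathbf 1_E$. The first formula in (10) gives $|\Lambda_\xi(1)|\le1$, so

$$
|\Lambda_{X_\lambda}(1)-\Lambda_{X_\mu}(1)|\le1+\log7<3 .
$$

Since $X_\lambda+X_\mu\ge X$, each of these two numbers is at least $(\kappa-3)/2$. Moreover, $\Lambda_g(s)\ge s_*\Lambda_g(1)$ for $g\ge0$.

Because $J\ge K$, (10) implies

$$
\Lambda_J\ge\Lambda_K+R_{J-K}=-2n\log t+R_J-\rho A.
$$

Together with (B3) and Lemma 4(c), this shows that both $\log D_\lambda(s)$ and $\log D_\mu(s)$ are at least

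$$
-2n\log t+R_J(s)-\rho A(s)-\log(1+6s)+\tfrac12s_*(\kappa-3).
$$

The mean value theorem gives $|f_\lambda-f_\mu|\le\frac12|\Lambda_\xi|\max(f_\lambda,f_\mu)$. Using Lemma 4(d), we obtain

$$
|f_\lambda-f_\mu|\le Cr\,t^n(1-t)^n\exp\Big(\tfrac32\rho A-\tfrac12R_J-\tfrac14s_*\kappa\Big).
$$

Inserting (B2) and $\frac32\log(1+\kappa)\le C+\kappa/8$ proves (11). □

## Appendix C. Proof of Lemma 6

Suppose that the lemma fails for some $\varepsilon>0$. Then there is a sequence of normalized pairs with $m\to\infty$, and of points $s\in[3,24]$, at which the asserted inequality is violated. We suppress the index of the sequence, and all limits are taken along it. Passing to a subsequence, assume that $s$ converges. Then $\tau_s$ converges in $L^{3/2}$.

On $[3,24]$, we have $R_J(s)\ge c\log(b_1/2)$ for an absolute $c>0$, and also $R_J\ge0$. Lemma 5 therefore forces $\kappa$ and $b_1$ to remain bounded. Fix $\beta\ge1$ with $b_1\le\beta$ along the sequence. By (B1), $\|\xi\|_1$ is bounded.

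**Step 1: replacing $\xi$ by its sign.** Since $\xi$ annihilates polynomials of degree less than $m$, Weierstrass's theorem gives $\int\varphi\xi\to0$ for every $\varphi\in C[0,\beta]$. The convergence is uniform on compact subsets of $C[0,\beta]$.

Fix $\eta\in(0,\beta)$. As $X$ is nonincreasing, $X(\eta)\le\kappa/\log(1+\eta)$. By Lemma 4(a), $\xi$ is thus uniformly bounded on $[\eta/2,\beta]$.

For an interval $I\subset[\eta,\beta]$, approximate $\mathbf 1_I$ by $(1-\operatorname{dist}(x,I)/h)_+$, where $h<\eta/2$. The resulting error in $\int_I\xi$ is $O_\eta(h)$. For fixed $h$, these functions form a relatively compact family. Hence

$$
\sup_{I\subset[\eta,\beta]}\Big|\int_I\xi\Big|\to0 .
$$

Let $\zeta=\operatorname{sgn}\xi$. The sign of $\xi$ does not change within any $I_j$, so Lemma 4(b) gives

$$
\int_\eta^\beta|\xi-\zeta|\le X(\eta)\sup_{I\subset[\eta,\beta]}\Big|\int_I\xi\Big|\to0.\tag{C1}
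$$

Since $\eta$ is arbitrary and $|\zeta|\le1$, it follows that $|\{|\xi|\ge2\}|\to0$ and that $\int\varphi\zeta\to0$ for continuous $\varphi$.

Put $F_0=\mathcal C\zeta$. We claim that

$$
F-F_0\to0\quad\text{in measure on }(0,\beta).\tag{C2}
$$

The transform of $(\xi-\zeta)\mathbf 1_{(\eta,\beta)}$ tends to zero in measure, by (C1) and (F2). The remaining part, $(\xi-\zeta)\mathbf 1_{(0,\eta)}$, tends to zero against continuous functions. Its transform therefore tends to zero at every $x>\eta$. Letting $\eta$ decrease to zero proves (C2).

**Step 2: two weak limits.** The function $F_0$ maps the upper half-plane into the strip $|\operatorname{Im}w|\le\pi$, because $\operatorname{Im}F_0$ is the Poisson integral of $-\pi\zeta$. It tends to zero pointwise there, and it is bounded in $H^3$ by (F1). Consider

$$
\chi_1(w)=\log\frac{w/4}{\tanh(w/4)},\qquad\chi_2(w)=\log\frac{\sinh(w/2)}{w/2},\qquad\chi_1(0)=\chi_2(0)=0 .
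$$

Both functions are holomorphic for $|\operatorname{Im}w|<2\pi$ and have bounded derivatives for $|\operatorname{Im}w|\le\pi$. Hence each $\chi_i\circ F_0$ is bounded in $H^3$ and tends to zero pointwise in the upper half-plane. Any weak limit of its boundary values has zero Poisson integral. Therefore

$$
\chi_i(F_0)\to0\quad\text{weakly in }L^3(\mathbb R),\qquad i=1,2.\tag{C3}
$$

**Step 3: the bound on $A$.** On the strip $|\operatorname{Im}w|\le\pi$, we have $|\tanh(w/4)|\le1$, so $|w/4|\le e^{\operatorname{Re}\chi_1(w)}$. Also, $\operatorname{Re}\chi_1$ is bounded below there. The triangle inequality gives

$$
\log|F/4|\le\operatorname{Re}\chi_1(F_0)+\log\big(1+C|F-F_0|\big).
$$

The last term is bounded in $L^4(0,1)$ by (F2), and it tends to zero in measure by (C2). It thus tends to zero in $L^3(0,1)$. Integrating against $\tau_s$ and using (C3), we obtain $\limsup A(s)\le0$. By Lemma 4(d),

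$$
|\Lambda_\xi(s)|\le(4+o(1))(1-t)^n,\qquad\Lambda_K(s)\ge-2n\log t-o(1).\tag{C4}
$$

**Step 4: comparing $K$ with the mean counting function.** Put $M=(\nu_\lambda+\nu_\mu)/2$. Off $E$, we have $M\ge J\ge K$. On $E$, we have $M\ge J-\frac12$ by Lemma 4(a), so $M-K\ge\frac12-\theta$.

Where $|\xi|=1$, the boundary value of $\mathcal C(Q\xi)=QF$ is $|Q|(\zeta\operatorname{Re}F-i\pi)$. At these points,

$$
\frac12-\theta=\frac\zeta\pi\arctan\frac{\operatorname{Re}F}\pi .
$$

Consequently, almost everywhere on $(0,\infty)$,

$$
M-K\ge\frac\zeta\pi\arctan\frac{\operatorname{Re}F}\pi-\mathbf 1_{\{|\xi|\ge2\}}.\tag{C5}
$$

By Step 1, we may replace $F$ by $F_0$ and omit the indicator, at the cost of an error that tends to zero in $L^1(0,\beta)$.

For real $a$, the identity $\sinh((a-i\pi)/2)=-i\cosh(a/2)$ shows that $\operatorname{Im}\chi_2(a-i\pi)=-\arctan(a/\pi)$. The function $\chi_2$ is even and is real on the real axis. Since $\operatorname{Im}F_0=-\pi\zeta$ with $\zeta\in\{-1,0,1\}$, it follows that

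$$
\zeta\arctan\frac{\operatorname{Re}F_0}\pi=-\operatorname{Im}\chi_2(F_0).
$$

Integrating (C5) against $s/(1+sx)$ and applying (C3) gives $\Lambda_M(s)\ge\Lambda_K(s)-o(1)$.

**Step 5: conclusion.** By Step 4 and (C4), $e^{-\Lambda_M(s)/2}\le(1+o(1))t^n$. Also, $\Lambda_\xi(s)\to0$, because $t\ge1/3$. Hence

$$
|f_\lambda(s)-f_\mu(s)|=2\sinh\Big(\frac{|\Lambda_\xi(s)|}4\Big)e^{-\Lambda_M(s)/2}\le(2+o(1))\,t^n(1-t)^n .
$$

This contradicts the choice of the sequence. □
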